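# Low-Dimensional Change Factors Make Latent Causal Variables Exponentially Hard to Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent causal model can be corrected from a few samples when domains differ through a low-dimensional change factor. The LiLY framework of Yao, Chen and Zhang also uses these differences to identify the latent variables. We show that the two uses conflict, and we determine by how much. Suppose the law of $n$ nonlinearly mixed latent variables depends analytically on a change factor of fixed dimension $d$. For **every** such model we construct an entangled model, with the same change factors, that is within $\exp(-cn^{1/(d+1)})$ of it in total variation in all domains at once. For Gaussian latent variables the distance is $\exp(-cn^{1/d})$. Explicit examples show that both exponents are optimal, even against arbitrary measurable encoders. The entangled model can be corrected to any fixed accuracy from $O(\log n)$ target samples, while detecting its entanglement takes exponentially many. Dependence on the history can remove the barrier.

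## 1 Introduction

LiLY (Yao et al., 2022a) divides a latent state into a block with fixed dynamics, a block with changing dynamics, and a block that carries global observation changes. Each domain is described by a change factor. Two properties are asked of these factors. They should be low-dimensional, so that a new domain can be learned quickly. They should also move the latent distribution in $2n$ linearly independent ways, so that $n$ latent variables can be identified.

With infinite data the two requests are compatible, since a curve can span a space of any dimension. It is therefore natural to try to strengthen the identifiability theorem to a guarantee with polynomially many samples. We prove that this is impossible for the observation block whenever the dependence on the change factor is uniformly analytic. No choice of model, and no number of domains, avoids the obstruction.

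**Table 1.** Cost of separating $n$ latent variables from an entangled alternative. Rows marked † are proved here and give the cost for the most favorable model.

| Mixing | Source of variability | Samples |
|---|---|---|
| Linear | Changing Gaussian variances (Bi et al., 2026) | polynomial in $n$ |
| Nonlinear † | Analytic change factor, Gaussian latents | $\exp\Theta(n^{1/d})$ |
| Nonlinear † | Analytic change factor, nonparametric latents | $\exp\Theta(n^{1/(d+1)})$ |
| Nonlinear † | Scalar change factor acting with the history | polynomial in $n$ |

Our results go beyond earlier work in three ways.

1. The lower bound holds for each model separately, including those that satisfy the variability condition. A single alternative fits, and is entangled in, a continuum of domains.
2. The exponents are exact, and they differ between Gaussian and nonparametric latent variables.
3. For exponential families, the alternative can be an explicit flow that approximates any prescribed rotation. Thus the rotational ambiguity in Proposition 1 of Yao et al. (2022a) survives the domain changes up to an exponentially small error.

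## 2 Related Work

### 2.1 Identifiability from Distribution Changes

Variability conditions for nonlinear ICA were given by Hyvärinen et al. (2019) and Khemakhem et al. (2020). Yao et al. (2022a,b) extended them to modular causal dynamics. These results concern exact equality of distributions. Measure-preserving maps are the classical source of counterexamples (Hyvärinen and Pajunen, 1999), and Buchholz et al. (2022) obtain such maps from divergence-free flows. Our maps must nearly preserve infinitely many laws while mixing almost all coordinates.

### 2.2 Quantitative Identifiability

Lyu and Fu (2022) prove finite-sample upper bounds that depend on the conditioning of a variability matrix. Jiang (2026) states rates linear in the latent dimension, with problem-dependent constants, for Lipschitz mixing and restricted encoders. Nielsen et al. (2025) show by examples, in a different model class, that close distributions need not give similar representations.

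The closest work is Bi et al. (2026). They prove lower bounds for every configuration of Gaussian variances under *linear* mixing, with upper bounds that match above a sample threshold. Their costs are polynomial for well-spread configurations, even with two domains. We know of no earlier superpolynomial lower bound that applies to every model with an analytic low-dimensional change factor.

## 3 Problem Formulation

### 3.1 A Block Driven by a Change Factor

In the model of Yao et al. (2022a), $\mathbf x_t=\mathbf g(\mathbf z_t^{\rm fix},\mathbf z_t^{\rm chg},\mathbf z_t^{\rm obs})$ with $\mathbf g$ invertible. The last block is drawn independently at each step. We call it $y\in\mathbb R^n$ and write its law as
$$P_\theta=\bigotimes_{k=1}^n p_k(\cdot\mid\theta),\qquad \theta\in\Theta=[-1,1]^d .$$
The other two blocks are arbitrary and may be empty. The learner may observe $\theta$ and even choose it.

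Component-wise transformations do not affect identifiability, so we take the reference law $P_0$ to be $\gamma=N(0,I_n)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\ell_k(y_k,\theta)=\log\frac{p_k(y_k\mid\theta)}{\varphi(y_k)},\qquad L_\theta(y)=\sum_k\ell_k(y_k,\theta).$$
Fix $\rho>1$ and $M\ge2$. Let $E_\rho\subset\mathbb C$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$.

**Assumption A (Analytic Change Factor).** Each $\ell_k$ is continuous, and $\mathbb E_\theta y_k^2\le M$. For each $y_k$, the function $\ell_k(y_k,\cdot)$ extends holomorphically to $E_\rho^d$ with modulus at most $M(1+|y_k|)^M$.

For example, the latent variables may be Gaussian, with means and log-variances that are uniformly bounded and holomorphic on $E_\rho^d$. The changes need not be small.

Throughout, $c,C>0$ depend only on $d,\rho,M$, an accuracy $\delta\in(0,1)$, and the statistic $T$ of Section 4.3 where it appears. We assume $n$ is large in terms of these quantities.

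### 3.2 Approximate Identifiability

The *variability condition* in Theorem 3 of Yao et al. (2022a) asks that, for each $y$, the $2n$ functions
$$\theta\mapsto\partial_{y_k}\ell_k(y_k,\theta),\qquad \theta\mapsto\partial_{y_k}^2\ell_k(y_k,\theta)$$
be linearly independent on the observed domains. Under this condition, a smooth invertible encoder whose outputs are independent in each domain recovers $y$ up to permutation and component-wise maps.

We describe an encoder by the Borel bijection $h$ of $\mathbb R^n$ that sends $y$ to its estimate $\hat y=h(y)$. We write $h_\#P$ for the law of $\hat y$ when $y\sim P$, and $\|\cdot\|$ for the $L^2$ norm.

**Definition 1 (Approximate Solution).** The map $h$ is an *$\varepsilon$-solution* on a set of domains if, for each $\theta$ in the set, $h_\#P_\theta$ is within $\varepsilon$ in total variation (TV) of some product law.

**Definition 2 (Recovery Score).** In domain $\theta$, let $F_{k,\theta}$ be the distribution function of $y_k$, and let $f_k=\sqrt{12}\,(F_{k,\theta}(y_k)-\frac12)$ be its standardized rank. Define
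$$\operatorname{Rec}_\theta(h)=\frac1n\sum_{k=1}^n\max_j\big\|\mathbb E_\theta[f_k\mid\hat y_j]\big\|^2\in[0,1].$$

Permuted component-wise transformations have score $1$. The mean correlation coefficient (MCC) with the ranks $f_k$ is at most $\sqrt{\operatorname{Rec}_\theta(h)}$, whatever functions are applied to the individual $\hat y_j$. This includes the Spearman MCC.

## 4 Theory

We first state the lower bound and then give two models that attain it. We next consider rotations and the role of history. All proofs are in the Supplement.

### 4.1 Every Model Has an Entangled Alternative

**Theorem 1 (Lower Bound under an Analytic Change Factor).** *Under Assumption A, there is a $C^\infty$ diffeomorphism $h$ that preserves $\gamma$ and satisfies, for all $\theta\in\Theta$,*
$$\operatorname{Rec}_\theta(h)\le\delta,\qquad \operatorname{TV}(h_\#P_\theta,P_\theta)\le\exp\big(-cn^{1/(d+1)}\big).$$
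*If every $P_\theta$ is Gaussian, the second bound can be replaced by $\exp(-cn^{1/d})$.*

The exponents have a simple origin. To accuracy $e^{-J}$, the function $\theta\mapsto L_\theta(y)$ is described by about $J^d$ real numbers, or about $J^{d+1}$ bits. The latter is the classical entropy of analytic functions (Kolmogorov and Tikhomirov, 1959). An encoder can scramble whatever this description does not reveal. In general the number of bits matters. For Gaussian variables we show that the number of real coefficients matters instead.

### 4.2 Both Exponents Are Attained

Let $\Psi_\nu(\theta)=\prod_i\cos(\nu_i\arccos\theta_i)$ be the tensor Chebyshev polynomials. For $s=1,2$, put
$$J_1=\lceil(4n)^{1/d}\rceil,\quad J_2=\lceil(2n)^{1/(d+1)}\rceil,\quad \mathcal N_s=\{1,3,\dots,2J_s-1\}^d,\quad \kappa_s=n^{-4}\rho^{-2dJ_s}.$$
Let $\Theta_n$ consist of the origin and the grid with coordinates $\cos\frac{(2i-1)\pi}{4J_1}$, $1\le i\le2J_1$. It has $O(n)$ points.

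**Case Y1 (Gaussian).** Choose distinct indices $\nu(k,e)\in\mathcal N_1\setminus\mathcal N_2$ for $k\le n$ and $e\in\{1,2\}$. Up to normalization, let
$$\ell_k(y_k,\theta)=\kappa_1\sum_{e=1}^2\Psi_{\nu(k,e)}(\theta)\,y_k^e. \tag{1}$$

**Case Y2 (Nonparametric).** Fix a large integer $q=q(\delta)$ and let $b=4q^2+1$. Let $\tau:\mathbb R\to[1,q]$ be a smooth staircase with $|\tau-\lceil q\Phi\rceil|\le1$, equal to $\lceil q\Phi\rceil$ outside a set of Gaussian measure $n^{-15}$. Choose distinct pairs $(\nu'(k,e),i(k,e))\in\mathcal N_2\times\{1,\dots,J_2\}$. Before normalizing, add to (1) the term
$$\kappa_2\sum_{e=1}^2b^{-i(k,e)}\,\Psi_{\nu'(k,e)}(\theta)\,\tau(y_k)^e. \tag{2}$$
One Chebyshev coefficient now carries information about many latent variables, in successive digits.

**Theorem 2 (Matching Examples).** *Cases Y1 and Y2 satisfy Assumption A, and they satisfy the variability condition on $\Theta_n$. Let $\varepsilon=\exp(-Cn^{1/d})$ in Case Y1 and $\varepsilon=\exp(-Cn^{1/(d+1)})$ in Case Y2. Then every $\varepsilon$-solution $h$ on $\Theta_n$ has $\operatorname{Rec}_\theta(h)\ge1-\delta$ for all $\theta$.*

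*In Case Y1, if $h$ and $h^{-1}$ are also $cn^{1/4}$-Lipschitz, there is a permutation $j(\cdot)$ with $\mathbb E_0\operatorname{Var}(y_k\mid\hat y_{j(k)})\le5/n$ for all $k$.*

The first conclusion needs no regularity of $h$ or of the fitted product laws. The Lipschitz condition serves only to stop one output from storing several latent variables.

### 4.3 Rotations Survive the Changes

The map in Theorem 1 is built by shuffling small cells. For exponential families there is a more explicit alternative, at the cost of a logarithm.

**Assumption B (Exponential Family).** There is a fixed smooth $T:\mathbb R\to\mathbb R^D$, whose derivatives up to order three grow at most polynomially, such that every $\ell_k(\cdot,\theta)$ lies in the span of $1,T_1,\dots,T_D$.

**Theorem 3 (Approximate Rotational Symmetry).** *Suppose Assumptions A and B hold. For every $U\in SO(n)$ there is a smooth, compactly supported vector field whose time-one map $h$ preserves $\gamma$ and satisfies $\mathbb E_0|h(y)-Uy|^2\le\delta n$ and*
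$$\sup_{\theta,y}\Big|\log\frac{d\,h_\#P_\theta}{dP_\theta}(y)\Big|\le\exp\big(-c(n/\log n)^{1/d}\big). \tag{3}$$
*There is also an $h$ satisfying (3), with $h$ and $h^{-1}$ both $2$-Lipschitz, such that $\operatorname{Rec}_0(h)\le1-n^{-C}$.*

Thus even for well-conditioned encoders, an exponentially small misfit can hide a polynomial error. The construction also shows that nearly linearly many domains are needed for partial recovery.

**Corollary 1 (Few Domains).** *Under Assumption B alone, given any $m\ge1$ domains besides the reference, there is a diffeomorphism $h$ that preserves all $m+1$ laws exactly and has $\operatorname{Rec}_0(h)\le Cm\log n/n$.*

### 4.4 History Can Remove the Barrier

Let a scalar change factor switch on an influence of each variable on its own future:
$$p(y_t\mid y_{t-1},\theta)\propto\prod_k\varphi(y_{k,t})\exp\Big(n^{-4}\theta\big[\sin(y_{k,t-1})\,y_{k,t}+\sin(2y_{k,t-1})\,y_{k,t}^2\big]\Big). \tag{4}$$

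**Proposition 1 (Polynomial Stability under Changing Dynamics).** *In (4), let $y_{t-1}\sim\gamma$. Suppose that, for both $\theta\in\{0,1\}$, the law of $(h(y_{t-1}),h(y_t))$ is within $n^{-16}$ in TV of a law under which the coordinates of the second vector are independent given the first. Then $\operatorname{Rec}_0(h)\ge1-C/n$.*

This proposition allows all Borel bijections. The exponential loss in Theorem 1 is therefore not an automatic consequence of allowing unrestricted encoders.

## 5 Consequences for Distribution Shift Correction

Let $\mathcal M$ be a modular model whose observation block satisfies Assumption A. Take $h$ from Theorem 1 with $\delta=1/64$. Define $\mathcal M'$ by drawing its observation block $\hat y_t$ from the same law $P_\theta$, and passing $h^{-1}(\hat y_t)$ to $\mathbf g$ and to every mechanism with a parent in that block.

The two models have the same change factors. If one observation block satisfies the variability condition, so does the other. Put $\beta=1/d$ for Gaussian blocks and $\beta=1/(d+1)$ otherwise.

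**Corollary 2 (Fast Correction without Identification).**

*(a) Suppose a learner outputs $n$ features whose MCC with the ranks of the observation block, in the reference domain, exceeds $3/4$ with probability at least $2/3$ under both $\mathcal M$ and $\mathcal M'$. Then it needs at least $\exp(cn^\beta)$ time steps. This holds even if it knows both models and chooses domains adaptively.*

*(b) Given $N$ steps from $\mathcal M$ in an unknown domain $\theta$, the frozen encoder of $\mathcal M'$ yields an estimate $\hat\theta$ with*
$$\mathbb E\operatorname{TV}(P_{\hat\theta},h_\#P_\theta)\le C\big(\sqrt{\log n/N}+1/n\big).$$

*(c) In Cases Y1 and Y2, with the other blocks empty, consider any finite list $\mathcal L$ of models with invertible encoders and product latent laws that contains the truth. Then $\exp(Cn^\beta)\log(2|\mathcal L|)$ samples suffice to select, with probability $2/3$, a model with recovery score at least $1-\delta$.*

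Successful few-shot correction is therefore no certificate that the latent variables have been recovered.

## 6 Conclusion

An analytic change factor of dimension $d$ separates $n$ latent variables from entangled alternatives only at precision $\exp(-\Omega(n^{1/(d+1)}))$, or $\exp(-\Omega(n^{1/d}))$ in the Gaussian case. Both exponents are attained.

The results are asymptotic in $n$ with $d$ fixed, so they do not conflict with experiments on a few latent variables. The upper bounds concern stability and model selection, and do not give an efficient algorithm. We do not bound the Lipschitz constant in Theorem 1. Whether a constant loss of recovery is possible with uniformly bi-Lipschitz maps remains open.

---

# Supplement

## S1 Proofs

### S1.1 Preliminaries

Let $K=[-n,n]^n$. Assumption A gives $P_\theta(K^c)\le M/n$. The function $f=\sqrt{12}(\Phi-\frac12)$ is $2$-Lipschitz. The constants in the lemmas below do not depend on $\delta$.

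Each $f_k$ is centered, has unit variance, and is bounded by $\sqrt3$. For any random variable $Z$,
$$1-\|\mathbb E[f_k\mid Z]\|^2=\min_{|\psi|\le\sqrt3}\mathbb E(f_k-\psi(Z))^2. \tag{S1}$$
Changing the joint law by $\eta$ in TV changes (S1) by at most $12\eta$. Replacing $\theta$ by $\theta'$ also changes the function $f_k$, by at most $\sqrt{12}\operatorname{TV}(P_\theta,P_{\theta'})$ uniformly. Hence
$$|\operatorname{Rec}_\theta(h)-\operatorname{Rec}_{\theta'}(h)|\le C\operatorname{TV}(P_\theta,P_{\theta'}). \tag{S2}$$

Cauchy's estimate gives $|L_\theta-L_{\theta'}|\le n^C|\theta-\theta'|$ on $K$, so $\operatorname{TV}(P_\theta,P_{\theta'})\le n^C|\theta-\theta'|+M/n$. We may therefore fix a *net* $\Theta'\subset\Theta$ of at most $n^C$ points such that every $P_\theta$ is within $C/n$ of some $P_{\theta'}$ with $\theta'\in\Theta'$.

**Lemma S1 (Few Statistics Determine the Likelihood).** *Expand $L_\theta(y)=\sum_\nu S_\nu(y)\Psi_\nu(\theta)$. For $J^d\le n$, let $S=(S_\nu)_{\nu\in\{0,\dots,J-1\}^d}$. On $[-2n,2n]^n$ we have $|S|_\infty\le n^C$ and*
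$$|S(y)-S(y')|_\infty\le2\rho^{-J}\ \Longrightarrow\ \sup_\theta|L_\theta(y)-L_\theta(y')|\le n^C\rho^{-J}.$$

*Proof.* A function holomorphic and bounded by $B$ on $E_\rho^d$ has Chebyshev coefficients of modulus at most $2^dB\rho^{-|\nu|_1}$ (Trefethen, 2013, Theorem 8.1, applied in each variable). Here $B\le nM(1+2n)^M$. The omitted terms sum to at most $CB\rho^{-J}$, and the retained terms differ by at most $2J^d\rho^{-J}$. ∎

Each $S_\nu$ is a weighted integral of $L_\theta$ over $\theta$. It is therefore continuous and is a sum of functions of single coordinates. These functions are quadratic in the Gaussian case, and lie in the span of $1$ and $T$ under Assumption B.

If $h$ preserves $\gamma$, then
$$\frac{d\,h_\#P_\theta}{dP_\theta}=\exp(L_\theta\circ h^{-1}-L_\theta). \tag{S3}$$

**Lemma S2 (Information Bound).** *If $\xi_1,\dots,\xi_n$ are independent, centered and bounded by $\sqrt3$, then $\sum_k\|\mathbb E[\xi_k\mid Z]\|^2\le6I(\xi;Z)$.*

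*Proof.* Hoeffding's lemma gives $\log\mathbb Ee^{\lambda\cdot\xi}\le\frac32|\lambda|^2$. By the variational formula for relative entropy, the divergence of the conditional law of $\xi$ from its marginal is at least $\lambda\cdot\mathbb E[\xi\mid Z]-\frac32|\lambda|^2$. Take $\lambda=\frac13\mathbb E[\xi\mid Z]$ and average. ∎

The next lemma is a block version of the reweighting theorem of Cohen et al. (2015).

**Lemma S3 (Reweighting).** *Let $\Gamma_1,\dots,\Gamma_n$ be matrices with $R$ rows, and let $0<\alpha\le1$. There are weights $w_k\in[0,1]$, at most $R/\alpha$ of them different from $1$, an integer $r\le R$, and matrices $H,B_k$ such that*
$$\sqrt{w_k}\,\Gamma_k=HB_k,\qquad\sum_kB_kB_k^\top=I_r,\qquad\|B_k\|_F^2\le\alpha.$$

*Proof.* Put $\Sigma(w)=\sum_kw_k\Gamma_k\Gamma_k^\top$. For $\lambda>0$ let
$$l_k^\lambda(w)=w_k\operatorname{tr}\big(\Gamma_k^\top(\Sigma(w)+\lambda I)^{-1}\Gamma_k\big).$$
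Maximize $\sum_kw_k$ over the compact set of $w\in[0,1]^n$ on which all $l_k^\lambda\le\alpha$. Raising $w_k$ does not raise $l_j^\lambda$ for $j\ne k$. So at a maximizer, $w_k<1$ forces $l_k^\lambda=\alpha$. Since $\sum_kl_k^\lambda\le R$, this occurs for at most $R/\alpha$ indices.

Let $\lambda\to0$ along a sequence on which the maximizers converge and this index set is constant. Since $l_k^\lambda$ decreases in $\lambda$, the limit $w$ satisfies $l_k^\lambda(w)\le\alpha$ for every $\lambda>0$.

Write $\Sigma(w)=HH^\top$ with $H$ of full column rank $r$, and set $B_k=\sqrt{w_k}H^+\Gamma_k$. The columns of $\sqrt{w_k}\Gamma_k$ lie in the range of $H$. This gives the two identities, and also $\|B_k\|_F^2=\lim_{\lambda\to0}l_k^\lambda(w)\le\alpha$. ∎

### S1.2 Proof for Theorem 1

The Gaussian exponent rests on the following bound, which is uniform in the coefficients.

**Lemma S4 (Additive Quadratic Statistics Reveal Few Coordinates).** *Let $y\sim\gamma$, $1\le R\le n$, and $a_1,\dots,a_n\in\mathbb R^R$. For $S^*=\sum_k(a_ky_k,\,a_ky_k^2)$,*
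$$\sum_k\|\mathbb E[f(y_k)\mid S^*]\|^2\le CR\log(en/R).$$

*Proof.* Apply Lemma S3 to the columns $a_k$ with $\alpha=1/100$, obtaining weights $w_k$ and vectors $b_k\in\mathbb R^r$. If $r=0$, then $S^*$ involves at most $100R$ coordinates and the claim follows. Assume $r\ge1$.

*Two disjoint bases.* Marcus et al. (2015, Corollary 1.5) prove that if $\sum_k b_kb_k^\top=I$ and $|b_k|^2\le\alpha$, the indices can be split into two parts whose partial sums each have operator norm at most $(2^{-1/2}+\sqrt\alpha)^2$. Here this is below $2/3$, so each partial sum is at least $I/3$. By the Cauchy–Binet formula, there are disjoint sets $I_1,I_2$ of size $r$ with
$$|\det(b_k)_{k\in I_1}|\;|\det(b_k)_{k\in I_2}|\ge3^{-r}\binom nr^{-1}. \tag{S4}$$

*Splitting the randomness.* Put $\sigma^2=R/n$ and write
$$y_k=\mu_k+\sqrt{w_k}\,\zeta_k,\qquad\zeta=\sqrt{1-\sigma^2}\,\zeta'+\sigma\zeta'',$$
where $\mu_k\sim N(0,1-w_k)$ and $\zeta',\zeta''\sim\gamma$ are all independent. Then $S^*$ is a function of $\mu$ and
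$$W=\sum_k\big(b_k\zeta_k,\ b_k(2\mu_k\zeta_k+\sqrt{w_k}\,\zeta_k^2)\big)\in\mathbb R^{2r}.$$
Let $\operatorname{Ent}$ denote differential entropy. Since $\mathbb E\operatorname{tr}\operatorname{Cov}(W\mid\mu)\le5r$, the Gaussian entropy bound and Jensen's inequality give $\operatorname{Ent}(W\mid\mu)\le Cr$.

*A lower bound on entropy.* Condition on $\mu$, on $\zeta'$, and on the coordinates of $\zeta''$ outside $I_1\cup I_2$. As a function of the remaining $2r$ coordinates, $W$ has $r$ affine components and $r$ components of degree at most two. By Bézout's theorem, each value has at most $2^r$ preimages with nonzero Jacobian.

The Jacobian has columns $\sigma(b_k,2y_kb_k)$. Its determinant is $\sigma^{2r}2^rp(y)$, where $p$ is affine in each variable. The coefficient of $\prod_{k\in I_2}y_k$ in $p$ has modulus equal to the left side of (S4).

For a standard normal $Z$, scaling and compactness give $\mathbb E\log|a+a'Z|\ge\log\max(|a|,|a'|)-C$. Applying this one variable at a time gives
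$$\mathbb E\log|p(y)|\ge-Cr-\log\binom nr.$$
Conditioning reduces entropy, and the choice among preimages costs at most $r\log2$. The change-of-variables formula therefore yields
$$\operatorname{Ent}(W\mid\mu,\zeta')\ge2r\log\sigma-Cr-\log\binom nr.$$
Since $\zeta'$ and $\mu$ are independent,
$$I(\zeta';S^*)\le I(\zeta';W\mid\mu)\le CR\log(en/R).$$

*Conclusion.* Apply Lemma S2 to the variables $f(\zeta'_k)$. If $w_k=1$, then $\|f(y_k)-f(\zeta_k')\|^2\le8\sigma^2$. The required sum is thus at most $100R+12I(\zeta';S^*)+16\sigma^2n$. ∎

We also use a standard construction from smooth ergodic theory (Anosov and Katok, 1970).

**Lemma S5 (Smoothing a Permutation).** *Divide a cube of dimension $n\ge2$ into a grid of congruent cubes, and let $h_0$ permute them by translations. There is a volume-preserving $C^\infty$ diffeomorphism, equal to the identity near the boundary, that agrees with $h_0$ outside a set of arbitrarily small volume.*

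*Proof.* It suffices to swap two adjacent cells. Such a swap is a half-turn of their union in a coordinate plane, followed by a half-turn of each cell. So it suffices to approximate a half-turn of a box.

In that plane, take a norm $N$, smooth away from the center, whose unit ball lies inside the rectangle and nearly fills it. The Hamiltonian vector field of $N^2$ is odd and homogeneous of degree one. Its orbits therefore have a common period, and the flow at half that period is the half-turn.

Multiply the field by a smooth cutoff that depends only on $N$ and the other coordinates. Choose it to vanish near $N=0$ and near the boundary, and to equal $1$ on almost all of the volume. The cutoff is constant on orbits, so the field remains divergence-free. ∎

**Proof of Theorem 1.** Take $S$ from Lemma S1, with $J$ to be chosen.

*Step 1: coloring.* In the coordinates $\Phi(y_k)$, the measure $\gamma$ is volume and $K$ is a cube. Divide it into $q^n$ congruent cells. We will let $q\to\infty$ with $n$ and $J$ fixed.

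Give each cell the color $\lfloor\rho^JS(\text{center})\rfloor\in\mathbb Z^{J^d}$, and give $K^c$ one extra color. Let $Z(y)$ be the color of $y$. Let $h_0$ permute the cells of each color uniformly at random, by translations, and fix $K^c$.

For large $q$, uniform continuity gives $|S\circ h_0-S|_\infty\le2\rho^{-J}$. Lemma S1 and (S3) then imply
$$\sup_\theta\operatorname{TV}(h_{0\#}P_\theta,P_\theta)\le n^C\rho^{-J}. \tag{S5}$$

*Step 2: an output reveals little more than the color.* Fix $\theta\in\Theta'$ and indices $k,j$. Put $\hat y=h_0(y)$ and
$$F=\mathbf 1_K\,e^{L_\theta}\big(f_k-\mathbb E_\theta[f_k\mid Z]\big).$$
This function is bounded uniformly in $q$, and its $\gamma$-integral over each color is zero. Its cell averages $\bar F$ satisfy $\sup|F-\bar F|\to0$.

The $j$th coordinate divides $K$ into $q$ slabs of $q^{n-1}$ cells. The sum of $\bar F$ over the cells sent into a given slab is made of independent samples without replacement from populations with sum zero. It has mean zero and variance at most $q^{n-1}\sup|F|^2$. A function of the $j$th coordinate has the same integral over every cell of a slab. Hence
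$$\mathbb E_{h_0}\sup_{|\psi|\le\sqrt3}\big|\mathbb E_\gamma[\bar F(y)\psi(\hat y_j)]\big|\le\sqrt3\,q^{-(n-1)/2}\sup|F|\longrightarrow0.$$
There are finitely many triples $(\theta,k,j)$, so we may choose $h_0$ to make all these suprema $o(1)$.

Now take $\psi(\hat y_j)=\mathbb E_\theta[f_k\mid\hat y_j]$. Splitting $f_k$ into $\mathbb E_\theta[f_k\mid Z]$ and the remainder on $K$ and on $K^c$, we get
$$\|\psi\|^2=\mathbb E_\theta[f_k\psi]\le\|\mathbb E_\theta[f_k\mid Z]\|\,\|\psi\|+o(1)+6M/n.$$
Consequently, for $\theta\in\Theta'$,
$$\operatorname{Rec}_\theta(h_0)\le\frac1n\sum_k\|\mathbb E_\theta[f_k\mid Z]\|^2+\frac{12M}n+o(1). \tag{S6}$$

*Step 3: the general case.* The logarithm of the number of colors is at most $CJ^d(J+\log n)$. Choose $J=\lfloor cn^{1/(d+1)}\rfloor$ with $c$ small. By Lemma S2, the first term on the right of (S6) is at most $\delta/2$.

*Step 4: the Gaussian case.* Standardize the coordinates in domain $\theta$. Let $a_k$ collect the linear and quadratic coefficients of coordinate $k$ in $S$. Then $S$ is a function of the statistic $S^*$ in Lemma S4, with $R=2J^d$.

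Each $S_\nu$ is either constant or has no atoms. So $Z$ eventually equals $\lfloor\rho^JS\rfloor$ at almost every point of $K$. By (S1) and Lemma S4, the first term on the right of (S6) is at most
$$C\frac Rn\log\frac{en}R+\frac{12M}n+o(1).$$
This is at most $\delta/2$ for $J=\lfloor cn^{1/d}\rfloor$ with $c$ small.

*Step 5: smoothing.* Fix $q$ large and replace $h_0$ by the diffeomorphism $h$ from Lemma S5. The densities $e^{L_\theta}$ are uniformly bounded on $K$, so $\sup_\theta P_\theta(h\ne h_0)$ can be made arbitrarily small. Thus (S5) and (S6) persist with arbitrarily small losses. Inequality (S2) extends the score bound from $\Theta'$ to $\Theta$. Substituting $J$ in (S5) gives the two claimed rates. ∎

### S1.3 Proof for Theorem 2 and Proposition 1

The exact version of the following idea appears in Sorrenson et al. (2020): if a function and its square are both additive, then the function depends on one coordinate. We use a robust version, in the spirit of Friedgut et al. (2002), together with a four-point test like those in direct-sum testing (Dinur and Golubev, 2019).

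For $I\subset\{1,\dots,n\}$, define an involution $\sigma_I$ on pairs of points: apply $h$ to both, exchange the coordinates in $I$, and apply $h^{-1}$ to both. Draw $y^{(1)},y^{(2)}$ independently from $\gamma$ and $I$ uniformly at random. Put $(y^{(3)},y^{(4)})=\sigma_I(y^{(1)},y^{(2)})$ and
$$\square F=F(y^{(1)})+F(y^{(2)})-F(y^{(3)})-F(y^{(4)}).$$
Let $\mathcal B$ be the event that all four points lie in $K$.

**Lemma S6 (Four-Point Identity).** *Suppose $h_\#\gamma$ and $h_\#P$ are each within $\varepsilon$ of a product law, and $L=\log(dP/d\gamma)$ satisfies $|L|\le1$ on $K$. Then*
$$\mathbb E\big[|\square L|\mathbf 1_{\mathcal B}\big]\le C\varepsilon,\qquad\Pr(\mathcal B^c)\le4\varepsilon+e^{-n}.$$

*Proof.* Fix $I$, and put $\lambda_0=\gamma\otimes\gamma$, $\lambda_1=P\otimes P$ and $\lambda_i'=\sigma_{I\#}\lambda_i$. Exchanging coordinates preserves $Q\otimes Q$ for every product law $Q$. Hence $\operatorname{TV}(\lambda_i,\lambda_i')\le4\varepsilon$. The bound on $\Pr(\mathcal B^c)$ follows from Gaussian tails.

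With $\Lambda=d\lambda_1/d\lambda_0$, we have the identity of measures
$$(\Lambda-\Lambda\circ\sigma_I)\lambda_0=(\lambda_1-\lambda_1')+(\Lambda\circ\sigma_I)(\lambda_0'-\lambda_0).$$
On $\mathcal B$, both $\Lambda$ and $\Lambda\circ\sigma_I$ lie in $[e^{-2},e^2]$. Thus $\int_{\mathcal B}|\Lambda-\Lambda\circ\sigma_I|\,d\lambda_0\le8(1+e^2)\varepsilon$, and $|\square L|\le e^2|\Lambda-\Lambda\circ\sigma_I|$ on $\mathcal B$. Average over $I$. ∎

**Lemma S7 (One Coordinate Suffices).** *Suppose $h_\#\gamma$ is within $n^{-13}$ of a product law $Q$. Let $u:\mathbb R^n\to[-n,n]$ satisfy*
$$\mathbb E|\square u|+\mathbb E|\square(u^2)|\le n^{-11}. \tag{S7}$$
*Then for some $j$, the function $\psi(Y_j)=\mathbb E_{Y\sim Q}[u(h^{-1}Y)\mid Y_j]$ satisfies $\mathbb E_\gamma(u(y)-\psi(\hat y_j))^2\le4/n$.*

*Proof.* Put $F=u\circ h^{-1}$. Work under $Q\otimes Q$, where $\square$ now exchanges coordinates directly. Both four-point differences are bounded by $4n^2$. So (S7) and the TV bound give
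$$\mathbb E(\square F)^2+\mathbb E(\square(F^2))^2\le n^{-8}.$$

Let $F=\sum_AF_A$ be the orthogonal Hoeffding decomposition under $Q$. If $A$ is contained in $I$ or in its complement, $F_A$ cancels in $\square F$. Otherwise it contributes four terms of equal norm. All these terms are orthogonal, because they are Hoeffding components on distinct subsets of $2n$ independent variables. A set with $|A|\ge2$ is split with probability at least $1/2$. Hence
$$\mathbb E(\square F)^2\ge2\sum_{|A|\ge2}\|F_A\|^2.$$
The same holds for $F^2$. So the nonadditive parts of $F$ and $F^2$ each have norm at most $n^{-4}$.

Let $G=\mathbb EF+\sum_jF_j$. Then $|F+G|\le4n^2$, so $\|F^2-G^2\|\le4n^{-2}$. The nonadditive part of $G^2$ is $2\sum_{i<j}F_iF_j$, and therefore
$$4\sum_{i<j}\|F_i\|^2\|F_j\|^2\le25n^{-4}.$$
Choose $j$ with the largest $\|F_j\|$. Every other $i$ has $\|F_i\|^2\le\frac52n^{-2}$. Thus $\|F-\mathbb EF-F_j\|^2\le3/n$. Returning from $Q$ to $h_\#\gamma$ adds at most $4n^{-11}$. ∎

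**Proof of Theorem 2.**

*The assumptions hold.* All the Chebyshev polynomials used vanish at the origin, so $P_0=\gamma$. Since $|\Psi_\nu|\le\rho^{|\nu|_1}$ on $E_\rho^d$, the coefficients in (1) and the summands in (2) have modulus at most $n^{-4}$ there. The normalizing integrals are holomorphic and equal $1+O(n^{-4})$.

Thus $|\ell_k|\le Cn^{-4}(1+y_k^2)$. This gives Assumption A, as well as $|L_\theta|\le C/n$ on $K$ and $\operatorname{TV}(P_\theta,\gamma)\le C/n$.

On the Chebyshev grid, the $\Psi_\nu$ with $\nu\in\mathcal N_1$ are orthogonal, with mean square $2^{-d}$. The coefficients of $\Psi_{\nu(k,1)}$ and $\Psi_{\nu(k,2)}$ are $\kappa_1(1,2y_k)$ in $\partial_{y_k}\ell_k$ and $\kappa_1(0,2)$ in $\partial_{y_k}^2\ell_k$. They are zero for every other latent variable. This proves the variability condition.

*Extracting coefficients.* Normalizing constants cancel in $\square L_\theta$, so $\square L_\theta=\sum_{\nu\in\mathcal N_1}D_\nu\Psi_\nu(\theta)$ for random coefficients $D_\nu$. Each $D_\nu$ is $2^d$ times the grid average of $\Psi_\nu(\theta)\square L_\theta$. Lemma S6 gives
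$$\mathbb E\big[|D_\nu|\mathbf 1_{\mathcal B}\big]\le C\varepsilon. \tag{S8}$$

*Case Y1.* Here $D_{\nu(k,e)}=\kappa_1\square(y_k^e)$. Let $u$ be $y_k$ clipped to $[-n,n]$. The left side of (S7) is at most $C\varepsilon/\kappa_1+8n^2\Pr(\mathcal B^c)$. This is below $n^{-11}$ when $\varepsilon=\exp(-Cn^{1/d})$ with $C$ large. Lemma S7 and Gaussian tails give an index $j(k)$ and a function $\psi_k$ with
$$\mathbb E_0\big(y_k-\psi_k(\hat y_{j(k)})\big)^2\le5/n. \tag{S9}$$
Since $f$ is $2$-Lipschitz, $\operatorname{Rec}_0(h)\ge1-20/n$.

*Case Y2.* Except with probability $4n^{-14}+4\varepsilon$, the function $\tau$ takes integer values at every coordinate of the four points. On that event, for $\nu\in\mathcal N_2$,
$$D_\nu=\kappa_2\sum_{i=1}^{J_2}b^{-i}N_{\nu,i}.$$
Here $N_{\nu,i}=\square(\tau(y_k)^e)$ if $(\nu,i)$ was assigned to $(k,e)$, and $N_{\nu,i}=0$ otherwise.

These are integers of modulus at most $2q^2=(b-1)/2$. If one is nonzero, the first nonzero term is at least twice the sum of the later ones in modulus. Then $|D_\nu|\ge\kappa_2b^{-J_2}/2$.

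By (S8) and Markov's inequality, the left side of (S7) for $u=\tau(y_k)$ is at most
$$Cq^2\big(n^{-14}+\varepsilon b^{J_2}/\kappa_2\big).$$
This is below $n^{-11}$ when $\varepsilon=\exp(-Cn^{1/(d+1)})$ with $C$ large. Since $|\Phi-\tau/q|\le2/q$, Lemma S7 gives $1-\operatorname{Rec}_0(h)\le200/q^2$. Choose $q$ so that this is at most $\delta/2$.

In both cases, (S2) extends the bound to every $\theta$.

*Distinct outputs.* In Case Y1, suppose $h$ and $h^{-1}$ are $\Lambda$-Lipschitz. Each $\psi_k$ is an average of $\Lambda$-Lipschitz functions, so it is $\Lambda$-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}\hat y_j\le\Lambda^2$.

Suppose $j(k)=j(l)$ with $k\ne l$. By (S9) and Chebyshev's inequality, with probability at least $1/2$ the point $(y_k,y_l)$ lies within $\sqrt{40/n}$ of a curve of length at most $4\sqrt2\Lambda^2$. That neighborhood has area $O(\Lambda^2/\sqrt n)$, while the planar Gaussian density is bounded. This is impossible for $\Lambda\le cn^{1/4}$ with $c$ small. ∎

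**Proof of Proposition 1.** Put $\varepsilon=n^{-16}$ and write $w=y_{t-1}$. If two joint laws are within $\varepsilon$, their conditional laws are within $2\varepsilon$ on average. The domain $\theta=0$ therefore shows that $h_\#\gamma$ is within $2\varepsilon$ of a product law.

In the domain $\theta=1$, let $L_w$ be the conditional log-density relative to $\gamma$. Applying Lemma S6 for each $w$ and averaging gives $\mathbb E_w\mathbb E[|\square L_w|\mathbf 1_{\mathcal B}]\le C\varepsilon$.

The functions $\sin w_k$ and $\sin2w_k$ are centered and linearly independent, and the pairs are independent across $k$. So they have a dual family in $L^2(\gamma)$ bounded by an absolute constant. Integrating $\square L_w$ against this family gives $\mathbb E[|\square(y_k^e)|\mathbf 1_{\mathcal B}]\le Cn^4\varepsilon=Cn^{-12}$ for $e=1,2$. Now conclude as in Case Y1. ∎

### S1.4 Proof for Theorem 3 and Corollary 1

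**Lemma S8 (Rotation with Conserved Statistics).** *Let $T$ be as in Assumption B, and let $S(y)=\sum_k\Gamma_kT(y_k)\in\mathbb R^R$ with $1\le R\le n$. Let $\Omega$ be antisymmetric with operator norm at most $\pi$. There is a smooth, compactly supported, $n^C$-Lipschitz vector field whose flow $h_s$ preserves $\gamma$ and $S$, and*
$$\mathbb E_\gamma|h_s(y)-e^{s\Omega}y|^2\le Cs^2R\log n.$$

*Proof.* Remove linear dependencies modulo constants and normalize $T$ so that $\mathbb E[T'T'^\top]=I$ under the standard normal law. Apply Lemma S3 with $\alpha=1/(C_0\log n)$, where $C_0$ is chosen below. Put
$$V=\operatorname{diag}(\sqrt{w_k}),\quad X=\big(B_kT'(y_k)\big)_{k\le n},\quad G=XX^\top,\quad\Pi=I-X^\top G^{-1}X.$$
Where $G$ is invertible, $\Pi$ is the orthogonal projection onto $\ker X$. The Jacobian of $S$ satisfies $(DS)V=HX$. If $r=0$, read $\Pi=I$ and omit all conditions on $G$.

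*The vector field.* Let $\omega$ be a smooth cutoff equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$A=\omega\Big(\frac{\operatorname{tr}G^{-1}}{4n}\Big)\,\omega\Big(\frac{|y|^2}{n^2}\Big)\,V\Pi\Omega\Pi V,\qquad v_i=\sum_j(y_jA_{ij}-\partial_jA_{ij}),$$
with $A=0$ where $G$ is singular. The matrix field $A$ is smooth, antisymmetric and compactly supported, and $(DS)A=0$.

On its support, $\|G^{-1}\|_{\rm op}\le8n$ and $|y|\le2n$. So $A$ and its first two derivatives are bounded by $n^{C_1}$, where $C_1$ does not depend on $C_0$. In particular $v$ is $n^C$-Lipschitz.

*Conservation.* Let $\varphi_n$ be the density of $\gamma$. Antisymmetry gives
$$\operatorname{div}(\varphi_nv)=-\sum_{i,j}\partial_i\partial_j(\varphi_nA_{ij})=0.$$
For each component $S_a$ of $S$,
$$v\cdot\nabla S_a=\sum_j(y_j-\partial_j)\Big(\sum_iA_{ij}\partial_iS_a\Big)+\sum_{i,j}A_{ij}\partial_i\partial_jS_a=0.$$
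So the flow preserves both $\gamma$ and $S$.

*The cutoffs are rarely active.* The matrix Chernoff inequality (Tropp, 2012) says that independent $r\times r$ matrices $0\preceq Y_k\preceq bI$ with $\lambda_{\min}(\sum_k\mathbb EY_k)=\mu$ satisfy
$$\Pr\Big(\lambda_{\min}\Big(\sum_kY_k\Big)\le\mu/2\Big)\le re^{-\mu/(8b)}.$$
Choose a constant $a$ with $\mathbb E[T'T'^\top\mathbf 1_{|T'|\le a}]\succeq I/2$. Apply the inequality to $Y_k=X_kX_k^\top\mathbf 1_{|T'(y_k)|\le a}$, where $X_k$ is the $k$th column of $X$. Here $b=\alpha a^2$ and $\mu\ge1/2$.

The open set $\mathcal G=\{\lambda_{\min}(G)>1/4,\ |y|<n\}$ therefore has
$$\gamma(\mathcal G^c)\le n^{1-C_0/(16a^2)}+e^{-n}.$$
Both cutoffs equal $1$ on $\mathcal G$.

*The field is close to $\Omega y$.* For a smooth vector field $u$ that is bounded with bounded derivatives, Gaussian integration by parts gives
$$\mathbb E(y\cdot u-\operatorname{div}u)^2=\mathbb E|u|^2+\mathbb E\sum_{i,j}\partial_iu_j\,\partial_ju_i.$$
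Applying this to the rows of $A-\Omega$ yields
$$\mathbb E|v-\Omega y|^2\le\mathbb E\|A-\Omega\|_F^2+\sum_k\mathbb E\|\partial_kA\|_F^2. \tag{S10}$$
For $C_0$ large, the set $\mathcal G^c$ contributes at most $1$ to the right side.

On $\mathcal G$, the contraction $V\Pi$ differs from the identity by a matrix of rank at most $R/\alpha+R$. So $A-\Omega$ has rank at most $2(R/\alpha+R)$ and operator norm at most $2\pi$. This gives $\|A-\Omega\|_F^2\le CR\log n$.

Also on $\mathcal G$,
$$\partial_k\Pi=-\Pi e_k\xi_k^\top-\xi_ke_k^\top\Pi,\qquad\xi_k=X^\top G^{-1}B_kT''(y_k),$$
and $|\xi_k|^2\le4|B_kT''(y_k)|^2$. The derivative terms in (S10) therefore contribute at most $C\sum_k\|B_k\|_F^2=Cr$. Altogether, $\mathbb E|v-\Omega y|^2\le CR\log n$.

Finally,
$$\frac d{ds}\big(e^{-s\Omega}h_s\big)=e^{-s\Omega}\big(v(h_s)-\Omega h_s\big).$$
Since $h_s$ preserves $\gamma$ and $e^{-s\Omega}$ is orthogonal, the right side has $L^2$ norm at most $\sqrt{CR\log n}$. Integrate in $s$. ∎

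We will use Gebelein's inequality: if $(Z,Z')$ is a standard bivariate normal with correlation $\varrho$ and $f(Z)$ is centered, then $\|\mathbb E[f(Z)\mid Z']\|\le|\varrho|\,\|f(Z)\|$.

**Proof of Theorem 3.** Write $U=e^\Omega$ with $\Omega$ antisymmetric of norm at most $\pi$. Apply Lemma S8 to the statistic of Lemma S1, dropping additive constants. Take $J=\lfloor c(n/\log n)^{1/d}\rfloor$ with $c$ so small that $CJ^d\log n\le\delta n$. The flow conserves $S$ and fixes all points outside $[-2n,2n]^n$. Lemma S1 and (S3) give (3) for every $h_s$. Taking $s=1$ proves the first claim.

For the second claim, take $\delta=1/100$ and let $\Omega$ rotate $\lfloor n/2\rfloor$ disjoint coordinate planes at unit speed. For $s=n^{-C}$ with $C$ large, $h_s$ and its inverse are $2$-Lipschitz by Grönwall's inequality.

Put $\hat y=h_s(y)$ and $y'=e^{-s\Omega}\hat y$. Then $\hat y\sim\gamma$ and $\mathbb E|y-y'|^2\le s^2n/100$. By Gebelein's inequality, for each rotated coordinate $k$, the $L^2$ distance from $f(y'_k)$ to any function of a single $\hat y_j$ is at least $\sin s$. The triangle inequality gives
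$$\sqrt{n(1-\operatorname{Rec}_0(h_s))}\ge\sqrt{n-1}\,\sin s-\frac{s\sqrt n}5\ge\frac{s\sqrt n}2.$$
Hence $\operatorname{Rec}_0(h_s)\le1-s^2/4$. ∎

**Proof of Corollary 1.** We may assume $m\le n$. Apply Lemma S8 to $S=(L_{\theta_1},\dots,L_{\theta_m})$, dropping additive constants. Choose $U=e^\Omega$ with entries of modulus at most $\sqrt{2/n}$, such as the discrete cosine matrix with one row negated if needed. By (S3), $h=h_1$ preserves all the given laws.

With $y'=U^\top\hat y$, Gebelein's inequality gives
$$\|\mathbb E[f(y_k)\mid\hat y_j]\|\le|U_{jk}|+2\|y_k-y_k'\|.$$
Square, maximize over $j$, and average over $k$. ∎

### S1.5 Proof for Corollary 2

Let $\varepsilon$ be the TV bound in Theorem 1.

**(a)** At each step, couple $y_t$ in $\mathcal M$ with $h^{-1}(\hat y_t)$ in $\mathcal M'$ so that they differ with probability at most $\varepsilon$. Share all other randomness. The records of $N$ steps then have laws within $N\varepsilon$, even when domains are chosen adaptively.

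In the reference domain the two observation laws coincide. The standardized ranks of the two latent blocks are $f_k=f(y_k)$ and $f'_l=f(h_l(y))$. Put $s_k=\max_l|\mathbb E f_kf'_l|$. Since $\operatorname{Rec}_0(h)\le1/64$, the average of the $s_k$ is at most $1/8$.

Every standardized feature $e$ satisfies
$$|\mathbb E\,ef_k|+|\mathbb E\,ef_l'|\le\max_\pm\|f_k\pm f_l'\|\le\sqrt{2+2s_k}.$$
Average this over the $n$ features, using the optimal matching for each model. The two MCC values sum to at most $\sqrt{2+1/4}=3/2$. So no output succeeds for both models, and $4/3\le1+N\varepsilon$. Hence $N\ge1/(3\varepsilon)$.

**(b)** We use minimum-distance selection (Devroye and Lugosi, 2001). For each pair of candidate laws, take a set attaining their TV distance. Select the candidate whose largest discrepancy from the empirical law on these sets is smallest. If some candidate is within $\eta$ of the data law, and the empirical errors on these sets are at most $\Delta$, then the selected law is within $3\eta+2\Delta$ by the triangle inequality.

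Apply this to the independent samples $h(y_t)$ and the candidates $P_{\theta'}$, $\theta'\in\Theta'$. Here $\eta\le\varepsilon+C/n$, and Hoeffding's inequality gives $\mathbb E\Delta\le C\sqrt{\log n/N}$.

**(c)** Let $\varepsilon'$ be the threshold in Theorem 2. Apply the same rule to the observation laws, maximizing the discrepancy also over the $O(n)$ domains of $\Theta_n$. Now $\eta=0$. With $C\varepsilon'^{-2}\log(n|\mathcal L|)$ samples per domain, $\Delta\le\varepsilon'/2$ with probability at least $2/3$. The selected encoder is then an $\varepsilon'$-solution on $\Theta_n$, and Theorem 2 applies. ∎
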